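# Memory Bounds for Minimax and Risk-Sensitive Control of Partially Observed, Finite-State Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many memory states a controller needs in order to be $\epsilon$-optimal for a discounted Markov Decision Process (MDP) with $n\ge3$ hidden states, $m\ge2$ observations and discount factor $\beta$. Controllers may be time-varying. For the minimax criterion, $O(\epsilon^{-\kappa})$ memory states always suffice, where

$$\frac1\kappa=\frac{\log(1/\beta)}{\log m}+\frac1{n-2}.$$

For $m=2$ we construct MDPs that attain this exponent whenever $n\ge4$ and $\beta^{n-2}<1/3$. This covers every $\beta$ once $n$ is large. In these MDPs, risk-sensitive control with parameter $\gamma>0$ requires $(\epsilon+\sqrt{\epsilon/\gamma})^{-\kappa}$ memory states, up to logarithmic factors and uniformly in $\gamma$, so the large-risk limit doubles the exponent. We also show that the supremum of the minimax exponent over all $n$-state MDPs and all discount factors is exactly $n-2$.

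**Key Words:** Minimax Control, Risk-Sensitive Control, Partial Observations, Finite Memory, Lower Bounds

## 1 Introduction

A controller that cannot see the state must remember something about its observations. An information state is sufficient for this purpose, but on the infinite horizon it generally takes infinitely many values. We ask how many values must be kept if a loss of $\epsilon$ is tolerated.

Coraluppi and Marcus [CM99], building on [BJ97], obtain a minimax information state as the large-risk limit of the risk-sensitive one. They point out that only finitely many of its values occur on a finite horizon. With discounted costs, they obtain $\epsilon$-optimal policies by truncating at a horizon $N=\log(1/\epsilon)/\log(1/\beta)+O(1)$. Such a policy can be run with $m^N=O(\epsilon^{-h})$ memory states, where

$$h=\frac{\log m}{\log(1/\beta)}.\tag{1}$$

An alternative to truncation is quantization. For discounted repeated games with $n$ expected losses, [KLW16] place a grid on the Pareto frontier and obtain automata with $O(\epsilon^{-(n-1)})$ states. In [BH14], discounted-sum automata are approximately determinized by rounding a vector that corresponds to the minimax information state. The lower bounds given there concern automata that must evaluate every input word, whereas a controller chooses its own inputs. Approximate information states for worst-case control are developed in [DFVM23]. For prediction of hidden Markov processes, [MC17] bound the memory exponent by the smaller of a history exponent and a dimension.

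For expected costs, near-optimality of finite windows is studied in [KY22], and an information-theoretic converse is given in [KES26]. That converse concerns small memories, since it vanishes once there are as many memory states as controls. We know of no earlier matching bounds on the memory exponent for discounted minimax control with partial observations.

In this paper, we show that the exponents $h$ and $n-1$ can always be improved to

$$\kappa=\Big(\frac1h+\frac1{n-2}\Big)^{-1}\qquad(n\ge3).\tag{2}$$

Our main result is that, with two observations, no further improvement is possible if $n\ge4$ and $\beta^{n-2}<1/3$. Since $\kappa\to h$ as $n\to\infty$, the truncation of [CM99] has, for two observations, the best exponent that does not depend on $n$. For each fixed $n\ge3$, other examples have exponents tending to $n-2$ along a sequence of discount factors tending to one.

For the MDPs of the main result we also follow the memory requirement through the large-risk limit. Its exponent is $\kappa/2$ at each finite $\gamma>0$, and reaches $\kappa$ when $\gamma$ is of order $1/\epsilon$.

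## 2 Controllers with Finite Memory

We use the model of [CM99]. The state, control and observation spaces $X,U,Y$ are finite, with $n=|X|\ge2$ and $m=|Y|\ge2$. The initial state has law $\pi_0$. Under control $u$ the state moves from $x$ to $x'$ with probability $P_{xx'}(u)$, and then $y$ is observed with probability $Q_{x'y}(u)$. A policy $\mu$ assigns a control $u_k$ to every string $y_1\cdots y_k$, $k\ge0$.

With $G=\sum_{k\ge0}\beta^kc(x_k,u_k)$ and $0<\beta<1$, the *risk-sensitive* and *minimax* criteria are

$$J^\gamma(\mu)=\frac1\gamma\log E^\mu e^{\gamma G}\quad(0<\gamma<\infty),\qquad J^\infty(\mu)=\sup G.$$

The supremum is over trajectories whose finite prefixes all have positive probability. Adding a constant to $c$ shifts all these criteria equally, so we may allow negative costs or exclude them as convenient.

A *controller with $M$ memory states* is a policy of the form

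$$u_k=a_k(q_k),\qquad q_{k+1}=f_k(q_k,y_{k+1}),$$

where $q_0$ is fixed and each $q_k$ ranges over at most $M$ values. Let $M_\gamma(\epsilon)$ be the least $M$ for which some such controller satisfies $J^\gamma\le\inf_\mu J^\gamma(\mu)+\epsilon$.

Randomization would not reduce $M_\gamma$, as one sees by conditioning on the random seed. The dependence on $k$ can be removed by counting time until the remaining cost is at most $\epsilon$. This doubles the tolerance and multiplies $M$ by $O(\log(1/\epsilon))$, so the exponents below also hold for time-invariant controllers.

We write $f\lesssim g$ if $f\le Cg$ for a constant $C$ depending only on the MDP, including $\beta$. In particular, $C$ never depends on $\epsilon$ or $\gamma$. We write $f\asymp g$ if $f\lesssim g\lesssim f$.

For the rest of this section take $c\ge0$, and fix $\bar G>0$ with $G\le\bar G$. Let $\alpha^\mu(x)\in[0,\bar G]$ be the worst-case cost of $\mu$ from state $x$, and put $S(u,y)=\{x':Q_{x'y}(u)>0\}$. If $\mu$ begins with control $u$ and continues as $\mu_y$ after observing $y$, then

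$$\alpha^\mu(x)=c(x,u)+\beta\max\{\alpha^{\mu_y}(x'):\ y\in Y,\ x'\in S(u,y),\ P_{xx'}(u)>0\}.\tag{3}$$

The first lemma is the usual construction of an approximate Pareto set; compare [PY00].

**Lemma 1 (Dominating Policies).** For every $\delta>0$ there is a set $\mathcal N(\delta)$ of at most $n(1+\bar G/\delta)^{n-2}$ policies with the following property. For every policy $\mu$ and every proper subset $S$ of $X$, some $\nu\in\mathcal N(\delta)$ satisfies $\alpha^\nu\le\alpha^\mu+\delta$ on $S$.

**Proof.** It suffices to treat the $n$ sets $S$ of size $n-1$. Fix $x^*\in S$, and classify policies by the $n-2$ integers $\lfloor\alpha^\mu(x)/\delta\rfloor$, $x\in S\setminus\{x^*\}$. From each nonempty class, select a policy whose value at $x^*$ is within $\delta$ of the infimum over that class. □

Proper subsets are enough for the following reason. If some observation is compatible with every state, a minimax controller may behave as though it had received that observation.

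**Theorem 1 (Upper Bound).** Let $0<\epsilon\le1/2$. If $n\ge3$, then $M_\infty(\epsilon)\lesssim\epsilon^{-\kappa}$. If $n=2$, then $M_\infty(\epsilon)\lesssim\log(1/\epsilon)$.

**Proof.** Fix an integer $N\ge0$. Put $\delta_k=0$ for $k<N$, and

$$\delta_k=\tfrac\epsilon2(1-\sqrt\beta)\,\beta^{-(N+k)/2}\quad\text{for }k\ge N.$$

Then $\sum_k\beta^k\delta_k=\epsilon/2$.

The memory states will be policies, and $q_0$ is an $\epsilon/2$-optimal one. In memory state $q_k=\mu$ the controller applies the first control $u$ of $\mu$. After observing $y$, it uses the first applicable rule below.

1. If $k<N$, set $q_{k+1}=\mu_y$.
2. If $\delta_k\ge\bar G$, set $q_{k+1}=q_0$.
3. If $S(u,y^*)=X$ for some $y^*$, set $q_{k+1}=\mu_{y^*}$. Here $y^*$ is chosen as a function of $u$ alone.
4. Choose $q_{k+1}\in\mathcal N(\delta_k)$ with $\alpha^{q_{k+1}}\le\alpha^{\mu_y}+\delta_k$ on $S(u,y)$.

In each case (3) gives, along every possible trajectory,

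$$c(x_k,u_k)+\beta\alpha^{q_{k+1}}(x_{k+1})\le\alpha^{q_k}(x_k)+\delta_k.$$

Multiplying by $\beta^k$ and summing gives $G\le\alpha^{q_0}(x_0)+\epsilon/2$. Hence the controller is $\epsilon$-optimal.

At most $m^N$ memory states are in use at any time up to $N$. Rule 3 gives a memory state only one successor. Thus a later step with $\delta_k<\bar G$ increases the number in use by at most $|\mathcal N(\delta_k)|\le n(2\bar G/\delta_k)^{n-2}$. Once $\delta_k\ge\bar G$, a single memory state remains.

For $n\ge3$ these increments form a geometric series, so

$$M_\infty(\epsilon)\lesssim m^N+(\beta^N/\epsilon)^{n-2}.$$

Take $N=\lceil\kappa\log(1/\epsilon)/\log m\rceil$. Then $\beta^N\le\epsilon^{\kappa/h}$, and the result follows from $(1-\kappa/h)(n-2)=\kappa$.

For $n=2$ take $N=0$. There are $O(\log(1/\epsilon))$ increments, each at most $2$. □

## 3 A Family of Balancing Problems

The difficulty in proving a lower bound is that a controller may steer its information state into a small set. We remove this freedom. In the MDPs below, the hidden initial state selects one of $n-1$ cost totals whose sum is zero. The controller must therefore bring all of them close to zero, and this will force its moves.

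### 3.1 The Construction

Let $d=n-2\ge1$ and $\theta=\beta^{-d}$. Choose a period $R\in\{1,2\}$ with $2R\le n$, a point $z_0\in(0,1)$, and an $R$-periodic sequence of *bases* $\theta_l>1$ with $\theta_0\cdots\theta_{R-1}=\theta^R$. Put $\Theta_l=\theta_0\cdots\theta_{l-1}$, so that $\Theta_l\asymp\theta^l$. A binary word $w=w_0w_1\cdots$ determines points $z_l=z_l(w)$ by

$$z_{l+1}=\{\theta_l(z_l-w_l)\},\tag{4}$$

where braces denote the fractional part. The two maps in (4) are variants of the greedy and lazy maps for expansions in a non-integer base. Random mixtures of those maps are studied in [DK03].

For each *phase* $\phi\in\{0,\dots,R-1\}$ define the digit sets

$$V(\phi,0)=\{0,1,\dots,\lceil\theta_\phi\rceil-1\},\qquad V(\phi,1)=\{\theta_\phi-1,\dots,\theta_\phi-\lceil\theta_\phi\rceil\}.$$

For real $r$ and $v\in V(\phi,y)$, the number $r'=\theta_\phi r-v$ satisfies

$$r'\equiv\theta_\phi(r-y)\pmod 1,\qquad r'\le\theta_\phi r\ \text{ if }y=0,\qquad r'-1\ge\theta_\phi(r-1)\ \text{ if }y=1.\tag{5}$$

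If $r\in[0,1)$, some digit in $V(\phi,y)$ gives $r'=\{\theta_\phi(r-y)\}$.

The *balancing problem* with these parameters is the following MDP. Phases are taken modulo $R$.

- **States.** In a set $X$ of size $n$, choose $2R$ distinct states $e(\phi,y)$, $y\in\{0,1\}$. For each $\phi$, enumerate the $d$ states other than $e(\phi,0),e(\phi,1)$ as $x(\phi,i)$, with $i$ taken modulo $d$. The law $\pi_0$ is uniform on $X\setminus\{e(0,1)\}$.
- **Controls.** A control is a triple $u=(\phi,y,v)$ with $v\in V(\phi,y)$. We call $(\phi,y)$ its *label*.
- **Transitions under $u$.** The state $x(\phi,i)$ moves to $x(\phi+1,i)$ if $\phi<R-1$, and to $x(0,i-1)$ if $\phi=R-1$. Each of $e(\phi,0),e(\phi,1)$ moves to $e(\phi+1,0)$ or $e(\phi+1,1)$ with equal probabilities.
- **Observations after $u$.** The state $e(\phi+1,y')$ emits the bit $y'$. Every other state emits a fair bit.
- **Costs of $u$.** The cost is $g(u)$ at $x(\phi,0)$, $-g(u)$ at $e(\phi,y)$, $nB$ at $e(\phi,1-y)$, and zero elsewhere.

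Here

$$g(u)=\frac{v-(\theta_\phi-1)z_0}{\beta^\phi\,\Theta_{\phi+1}},$$

and $B$ is any fixed number with $B\ge1$ and $B\ge\max_u|g(u)|/(1-\beta)$.

Put $y_0=0$. Given a policy and a sequence of bits, let $\tau\le\infty$ be the first time $k$ at which the label of $u_k$ differs from $(k\bmod R,\,y_k)$.

We call the initial state $x(0,i)$, followed through time, *track $i$*, for $0\le i<d$. Track $d$ starts from $e(0,0)$. At every finite time $k\le\tau$, the $d+1$ tracks occupy exactly the states other than $e(k,1-y_k)$. Up to time $\tau$, the observations $y_1,y_2,\dots$ are fair independent bits, whichever track is the true one.

Before time $\tau$, a track $i<d$ pays only at the times $R(dq+i)+\phi$, $q\ge0$. We call this its move number $l=Rq+\phi$, and say that the track *reads* the current observation. If $v$ is the digit used in that move, define the track's *remainders* by

$$r^i_0=z_0,\qquad r^i_{l+1}=\theta_lr^i_l-v.$$

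The move has discounted cost $\beta^{Ri}(v-(\theta_l-1)z_0)/\Theta_{l+1}$. These costs telescope, so the first $l$ moves cost

$$\beta^{Ri}\,(z_0-r^i_l)/\Theta_l.\tag{6}$$

Let $G_i$ be the discounted cost paid by track $i$ before time $\tau$. Then $\sum_{i=0}^dG_i=0$. Define the *imbalance*

$$D=\max_{0\le i\le d}|G_i|+\beta^\tau,\qquad\text{with }\beta^\infty=0.$$

For a given policy, $D$ is a function of the bits. We write $\sup D$ for its supremum and $ED$ for its mean under fair independent bits.

### 3.2 Imbalance and Memory

The next result expresses both criteria in terms of $D$. From now on let

$$\eta=\epsilon+\sqrt{\epsilon/\gamma},\tag{7}$$

so that $\eta=\epsilon$ when $\gamma=\infty$.

**Lemma 2 (Criteria and Imbalance).** In a balancing problem the optimal value is zero for every $\gamma\in(0,\infty]$. Moreover:

(a) every policy satisfies $\sup D\le n^2J^\infty$;

(b) if $J^\gamma\le\epsilon$, then $ED\lesssim\eta$;

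(c) $M_\gamma(\epsilon)\le2M_\infty\big(\eta/(2Bn^2)\big)$.

**Proof.** A policy can use correct labels forever and make the remainders follow (4). By (6), its total cost is always zero.

Now consider any policy. If $\tau<\infty$, the state at which $u_\tau$ costs $nB$ is occupied by some track $i^*$, because the states $e(\phi,y)$ are distinct. Whatever happens afterwards, the total cost on track $i$ is at least

$$\tilde G_i=G_i-B\beta^\tau+nB\beta^\tau\mathbf 1\{i=i^*\}.$$

If $\tau=\infty$, put $\tilde G_i=G_i$. In both cases $\sum_i\tilde G_i=B\beta^\tau$.

Let $H=\max_i\tilde G_i$. Then $B\beta^\tau\le(d+1)H$, so $G_i\le(d+2)H$. Since the $G_i$ sum to zero, $|G_i|\le d(d+2)H$. Hence $D\le n^2H$. This proves (a), and also (b) for $\gamma=\infty$.

For finite $\gamma$ put $\psi(t)=e^t-1-t$. This function is nonnegative and convex, and it increases for $t\ge0$. Using $\sum_i\tilde G_i\ge0$ and Jensen's inequality,

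$$e^{\gamma J^\gamma}\ \ge\ E\,\frac1{d+1}\sum_ie^{\gamma\tilde G_i}\ \ge\ 1+\frac1nE\psi(\gamma H)\ \ge\ 1+\frac1n\psi\Big(\frac{\gamma ED}{n^2}\Big).$$

Together with (a), this shows that the optimal value is zero for every $\gamma$.

Suppose that $J^\gamma\le\epsilon$, and write $t=\gamma ED/n^2$ and $a=\gamma\epsilon$. Then $\psi(t)\le n(e^a-1)$. If $a\le1$, the bound $\psi(t)\ge t^2/2$ gives $t\le2\sqrt{na}$. If $a>1$, the bound $\psi(t)\ge e^t/2$ for $t\ge2$ gives $t\le\max\{2,a+\log2n\}$. Thus $t\lesssim a+\sqrt a$, which is (b).

For (c), take a controller with $J^\infty\le\eta/(2Bn^2)$. Leave its memory recursion unchanged, store the latest bit as well, and replace every wrongly labelled output by a correctly labelled one. By (a), each total cost of the new controller has absolute value at most

$$|G_i|+B\beta^\tau\le BD\le\eta/2,$$

where $G_i,\tau,D$ refer to the old controller. The new totals sum to zero over the tracks, so the new $G$ has mean zero. Hoeffding's lemma states that $Ee^{\gamma G}\le e^{\gamma^2s^2/2}$ if $EG=0$ and $|G|\le s$. Hence $J^\gamma\le\min\{s,\gamma s^2/2\}$ with $s=\eta/2$. Since $s\le\max\{\epsilon,\sqrt{\epsilon/\gamma}\}$, we obtain $J^\gamma\le\epsilon$. □

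Let $0<\rho,\delta\le1$. Call a nonempty set $W$ of binary words of length $j$ *$(\rho,\delta)$-spread* if:

- every word in $W$ begins with $0$;
- $z_l(w)\in[\rho,1-\rho]$ for all $w\in W$ and $1\le l\le j$;
- $|z_j(w)-z_j(w')|\ge\delta$ for distinct $w,w'\in W$.

**Lemma 3 (Spread Sets Force Memory).** Let $j$ be a positive multiple of $R$, let $W$ be $(\rho,\delta)$-spread, and put $\omega=1+\log2/\log\theta$. Every controller with at most $|W|^d/2$ memory states satisfies

$$\sup D\gtrsim\theta^{-j}\min\{\rho,\delta\},\tag{8}$$

$$ED\gtrsim(2^{-j}|W|)^d\,\theta^{-j}\min\{\rho^\omega,\delta\}.\tag{9}$$

**Proof.** We begin with an observation about a track $i<d$. Its payments after the first $l$ moves total $O(\theta^{-l})$. By (6), there is a constant $\Gamma\ge1$ such that $D\gtrsim\theta^{-l}$ whenever $r^i_l$ is at distance at least $\Gamma$ from $[0,1]$. The same bound holds if the track does not complete $l$ moves before $\tau$, because then $\tau\le dl+Rd$.

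Put $N=dj$. Each track $i<d$ is scheduled to make $j$ moves before time $N$. Let $\mathcal H$ be the set of strings $y_0\cdots y_{N-1}$ in which each of these tracks reads a word of $W$. There are $|W|^d$ such strings, each of probability at least $2^{-N}$. Call a string in $\mathcal H$ *faithful* if $\tau\ge N$ and all remainders produced before time $N$ agree with (4).

*Step 1: unfaithful strings.* Consider the shortest prefix of an unfaithful string at which a label or a remainder is wrong. If a label is wrong, then $D\ge\beta^N=\theta^{-j}$ on every continuation.

Otherwise some $r^i_l$, with $l\le j$, is the first remainder to differ from $z_l$. By (5), the difference is a nonzero integer. Thus $r^i_l\le-\rho$ or $r^i_l\ge1+\rho$. Let $t$ be least with $\rho\,\Theta_{l+t}/\Theta_l\ge\Gamma$, so that $\theta^t\lesssim1/\rho$.

Suppose the next $t$ bits read by this track are all $0$ in the first case, or all $1$ in the second. By (5), either $\tau$ intervenes or $r^i_{l+t}$ is at distance at least $\Gamma$ from $[0,1]$. The opening observation gives

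$$D\gtrsim\theta^{-l-t}\gtrsim\theta^{-j}\rho.$$

Given the prefix, this event has probability $2^{-t}\gtrsim\rho^{\omega-1}$. The conditional mean of $D$ given the prefix is therefore $\gtrsim\theta^{-j}\rho^\omega$.

*Step 2: faithful strings.* Suppose two distinct faithful strings lead to the same memory state $q_{N-1}$. Extend both by the same infinite sequence of bits. From time $N$ on, they produce the same controls, the same $\tau$ and the same payments. Some track reads different words of $W$ in the two strings, and by (6) its two totals differ by at least $\beta^{Rd}\delta/\Theta_j$. The two imbalances therefore satisfy

$$D+D'\gtrsim\theta^{-j}\delta.$$

*Step 3: counting.* Either some string is unfaithful or two faithful strings share a memory state. This proves (8).

If at least a quarter of $\mathcal H$ is unfaithful, then (9) follows from Step 1. Indeed, the distinct prefixes used there define disjoint events that cover the unfaithful strings. Otherwise, pair off faithful strings that share a memory state. At most $|\mathcal H|/2$ remain unpaired, so there are at least $|\mathcal H|/8$ disjoint pairs. Averaging Step 2 over continuations and summing over these pairs gives (9). □

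## 4 The Lower Bound and the Large-Risk Limit

It remains to find parameters for which the points $z_j(w)$ are nearly as well separated as $2^j$ points of $[0,1]$ can be. We use the transversality method for Bernoulli convolutions; see [Sol95] and, for pair correlations, [BS09]. That method normally varies the base, which here would change $\beta$. The period $R=2$ lets us vary two bases while keeping their product fixed.

**Lemma 4 (Typical Orbits Are Spread).** Let $b>3$ and $s_0>0$ satisfy $b_-:=be^{-s_0}>3$. Fix signs $\sigma_l\in\{-1,1\}$. In (4), put $\theta_l=be^{\sigma_ls}$ with $s\in I=[-s_0,s_0]$. Then, for almost every $(s,z_0)\in I\times(0,1)$ and all sufficiently large $j$, there is a $(j^{-3},2^{-j})$-spread set of at least $2^j/(36j^3)$ words of length $j$.

**Proof.** Choose $(s,z_0)$ uniformly at random. In this proof, implied constants depend only on $b$ and $s_0$. We twice use the fact that a monotone function with total variation $T$ on an interval has at most $T+2$ distinct integer parts there.

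*Step 1: densities.* Fix $s$ and $w$. The map $z_0\mapsto z_l$ is affine with slope $\Theta_l$ on each of $n_l$ intervals, where $n_0=1$ and $n_{l+1}\le2n_l+\Theta_{l+1}$. Since every base exceeds $3$, induction gives $n_l\le3\Theta_l$. Hence, conditionally on $s$, the point $z_l(w)$ has density at most $3$.

*Step 2: words with different first letters.* Let $w,w'$ have length $k$, with $w_0\ne w_0'$. We claim that, for every choice of signs,

$$\Pr\big(|z_k(w)-z_k(w')|<\delta\big)\lesssim k\delta.\tag{10}$$

Restrict the parameters to a line $z_0=\zeta+2s$. The admissible $s$ form an interval, which we divide into $k$ equal intervals $J$. Since $|d\log\Theta_k/ds|\le k$, on each $J$ we have $\Theta_k\asymp\Lambda$, where $\Lambda=\inf_J\Theta_k\ge3^k$.

Wherever the integer parts discarded in (4) are constant, differentiation along the line gives

$$\frac1{\Theta_l}\frac{dz_l}{ds}=2+\sum_{t=0}^{l-1}\frac{\sigma_t(z_t-w_t)}{\Theta_t}\ \in\ \Big[\frac12,\frac72\Big].\tag{11}$$

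The same formula holds for $\theta_{l-1}(z_{l-1}-w_{l-1})$ before its integer part is discarded, so that function is increasing on each piece. Consequently the first $l$ integer parts are constant on the cells of a partition of $J$ into $p_l$ intervals, where

$$p_0=1,\qquad p_{l+1}\le2p_l+\frac72\int_J\Theta_{l+1}\,ds.$$

Since $\Theta_l\le3^{l-k}\Theta_k$, we obtain $p_k\lesssim\Lambda$. The common refinement of the partitions for $w$ and $w'$ also has $O(\Lambda)$ cells.

On one such cell, subtract the two instances of (11) with $l=k$. The terms with $t=0$ differ by exactly $1$ in absolute value. The later terms together differ by at most $2/(b_--1)<1$. Thus $z_k(w)-z_k(w')$ is monotone on the cell, with derivative $\gtrsim\Lambda$ in absolute value.

Each cell therefore contributes length $O(\delta/\Lambda)$ to the event in (10), and each $J$ contributes $O(\delta)$. Summing over $J$ and integrating over the bounded range of $\zeta$ proves (10).

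*Step 3: selection.* For distinct words of length $j$, apply Step 1 to their longest common prefix and Step 2 to the remaining letters. This gives

$$\Pr\big(|z_j(w)-z_j(w')|<2^{-j}\big)\lesssim j2^{-j}.$$

Form a graph on the $2^{j-1}$ words beginning with $0$, joining two words when this event occurs. Its expected number of edges is $O(j2^j)$.

Delete each word for which $z_l\notin[j^{-3},1-j^{-3}]$ for some $1\le l\le j$. By Step 1, the expected fraction deleted is at most $6j^{-2}$. Markov's inequality and the Borel–Cantelli lemma show that, almost surely for all large $j$, at least $2^{j-2}$ vertices and at most $j^32^j$ edges remain.

By Turán's theorem, a graph with $v$ vertices and average degree $a$ has an independent set of size at least $v/(a+1)$. Here $a\le8j^3$, and such an independent set is the required spread set. □

We can now prove the main result. For $m=2$, definition (2) becomes

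$$\kappa=\frac{d\log2}{\log(2\theta)}.\tag{12}$$

**Theorem 2 (Matching Lower Bound, Uniform in the Risk Parameter).** Let $n\ge4$ and $\beta^{n-2}<1/3$. There is an MDP with $n$ states, two observations and discount factor $\beta$, and a constant $C$, such that

$$\frac{\eta^{-\kappa}}{(\log(1/\eta))^{C}}\ \lesssim\ M_\gamma(\epsilon)\ \lesssim\ \eta^{-\kappa}$$

for all $\epsilon>0$ and $\gamma\in(0,\infty]$ with $\eta=\epsilon+\sqrt{\epsilon/\gamma}\le1/2$. For $n=3$ the same holds for almost every $\beta\in(0,1/3)$.

**Proof.** The upper bound holds in every balancing problem, by Lemma 2(c) and Theorem 1.

For $n\ge4$, take $R=2$ and apply Lemma 4 with $b=\theta>3$ and $\sigma_l=(-1)^l$. Then $\theta_0\theta_1=\theta^2$ for every $s$. Fix any $(s,z_0)$ for which the conclusion of that lemma holds.

For $n=3$, take $R=1$ and all $\sigma_l=1$, so that $1/\beta=be^s$. Countably many of the resulting intervals of bases cover $(3,\infty)$. By Fubini's theorem, a suitable $z_0$ exists for almost every $\beta<1/3$.

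In either case, let $j$ be a large multiple of $R$, so that $j^{-3\omega}\ge2^{-j}$. By (9), a controller with at most $\frac12(2^j/(36j^3))^d$ memory states has

$$ED\gtrsim j^{-3d}(2\theta)^{-j}.$$

By Lemma 2(b), there is a constant $C_0$ such that this controller is not $\epsilon$-optimal if $j^{-3d}(2\theta)^{-j}>C_0\eta$.

For small $\eta$, take the largest multiple $j$ of $R$ that satisfies this inequality. Then $j\asymp\log(1/\eta)$ and $(2\theta)^j\gtrsim\eta^{-1}j^{-3d}$. By (12),

$$M_\gamma(\epsilon)\gtrsim2^{jd}j^{-3d}=(2\theta)^{j\kappa}j^{-3d}\gtrsim\eta^{-\kappa}j^{-3d(1+\kappa)}.$$

The remaining values of $\eta$ are covered by $M_\gamma\ge1$. □

In these MDPs, $M_\infty(\epsilon)=\epsilon^{-\kappa+o(1)}$, whereas $M_\gamma(\epsilon)=\epsilon^{-\kappa/2+o(1)}$ for each fixed finite $\gamma$. If $\gamma=\epsilon^{-a}$ with $a\ge0$, the exponent is $\kappa\min\{1,(1+a)/2\}$.

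The construction extends to larger observation spaces, at the price of two states for each additional bit.

**Corollary 1 (More Observations).** Let $r\ge1$, $d\ge2$ and $\beta^d<1/3$. There is an MDP with $n=r(d+2)$ states and $m=2^r$ observations for which $M_\infty(\epsilon)\ge\epsilon^{-\kappa'+o(1)}$, where

$$\frac1{\kappa'}=\frac1h+\frac1{n-2r}.$$

**Proof.** Take the disjoint union of $r$ copies of the $(d+2)$-state MDP of Theorem 2, and start in a uniformly chosen copy. Controls and observations are $r$-tuples. In copy $i$, the $i$th control governs the cost, the transition and the $i$th observed bit. The other bits are fair and independent.

Freezing the other bit sequences turns any policy into a policy for copy $i$ with no larger minimax cost. Running the optimal policies in parallel gives cost zero, so the optimal value is zero.

Take $W$ from Lemma 4, and let $\epsilon$ be at most a sufficiently small constant times $(2\theta)^{-j}$. For an $\epsilon$-optimal controller, Lemma 2(a) and Step 1 of Lemma 3 show that every component of every tuple in $\mathcal H^r$ is faithful. Step 2, applied in a copy where two tuples differ, shows that they cannot share a memory state. Thus $M_\infty(\epsilon)\ge|W|^{dr}$, which gives the exponent $rd\log2/\log(2\theta)=\kappa'$. □

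## 5 Explicit Examples

The costs in Theorem 2 are real numbers chosen by a probabilistic argument. For special discount factors, arithmetic can replace Lemma 4. Throughout this section $R=1$ and $z_0=1/2$. The transitions and observations then do not depend on the control.

### 5.1 Rational Costs

The first family uses a residue argument familiar from rational-base numeration [AFS08].

**Theorem 3 (Bounds Without Logarithms).** Let $n\ge3$, let $p\ge3$ be odd, and let $\beta^{n-2}=2/p$. There is an MDP with $n$ states, two observations, and rational costs and probabilities, for which

$$M_\gamma(\epsilon)\asymp\eta^{-\kappa},\qquad\kappa=(n-2)\frac{\log2}{\log p},$$

uniformly over $\epsilon>0$ and $\gamma\in(0,\infty]$ with $\eta\le1/2$.

**Proof.** Take the balancing problem with $\theta=p/2$ and rational $B$. We claim that $w\mapsto z_l(w)$ is a bijection from all binary words of length $l$ onto the odd multiples of $2^{-l-1}$ in $(0,1)$.

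The claim holds for $l=0$. If it holds for $l$, the integers $2^{l+1}(z_l-w_l)$ represent each odd residue modulo $2^{l+2}$ exactly once. Multiplication by $p$ permutes these residues, which proves the claim for $l+1$.

It follows that the fraction of words with $z_l\notin[\rho,1-\rho]$ is at most $4\rho$. Among words beginning with $0$ it is at most $8\rho$. Taking $\rho=1/(16j)$ and summing over $l\le j$ leaves a $(\rho,2^{-j})$-spread set of at least $2^{j-2}$ words.

By (9), for large $j$ every controller with at most $2^{d(j-2)-1}$ memory states has $ED\gtrsim(2\theta)^{-j}=p^{-j}$. Lemma 2(b) gives the lower bound. Lemma 2(c) and Theorem 1 give the upper bound. □

The smallest case has $\beta=2/3$ and three states $x,e_0,e_1$. The state $x$ is absorbing and emits fair bits. From $e_0$ or $e_1$, the system moves to a uniformly chosen $e_y$ and emits $y$. The initial law is uniform on $\{x,e_0\}$. With $B=3/2$, and after multiplication by $6$, the costs are as follows.

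| Control $(y,v)$ | Cost at $x$ | Cost at $e_0$ | Cost at $e_1$ |
|---|---:|---:|---:|
| $(0,0)$ | $-1$ | $1$ | $27$ |
| $(0,1)$ | $3$ | $-3$ | $27$ |
| $(1,1/2)$ | $1$ | $27$ | $-1$ |
| $(1,-1/2)$ | $-3$ | $27$ | $3$ |

*Table 1: A three-state MDP attaining the bound of Theorem 1.*

For this MDP, truncation gives the exponent $h\approx1.71$. The exact exponent is $\log2/\log3\approx0.63$ for the minimax criterion, and half of that for every finite $\gamma>0$.

### 5.2 Discount Factors Near One

Theorem 1 bounds the minimax exponent by $n-2$, whatever the values of $m$ and $\beta$. To show that this number cannot be lowered, we use two classical facts about the base $2^{1/L}$: the density computation of [Win35] and the separation argument of [Gar62]. Both are derived in the proof.

**Theorem 4 (The Exponent $n-2$).** Let $n\ge3$ and $L\ge2$ be integers, and let $\beta=2^{-1/(L(n-2))}$. There is an MDP with $n$ states, two observations and four controls for which

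$$M_\infty(\epsilon)\gtrsim\epsilon^{-(n-2)(1-1/L)}\qquad(0<\epsilon\le1/2).$$

Consequently, over all $n$-state MDPs and all discount factors,

$$\sup\ \limsup_{\epsilon\to0}\frac{\log M_\infty(\epsilon)}{\log(1/\epsilon)}=n-2.$$

**Proof.** Take the balancing problem with $\theta=2^{1/L}$. Let $W$ consist of the words of length $j$ that begin with $0$ and for which the recursion

$$z_{l+1}=\theta z_l-(\theta-1)w_l\tag{13}$$

stays in $(0,1)$. For these words, (13) agrees with (4).

To count them, consider $Z=(\theta-1)\sum_{l\ge0}w_l\theta^{-l-1}$ with fair independent bits. Grouping the indices modulo $L$ expresses $Z$ as a sum of $L$ independent uniform variables. Its density $f$ is therefore continuous, positive on $(0,1)$ and zero elsewhere. Conditioning on the first bit gives

$$f(z)=\frac\theta2\big(f(\theta z)+f(\theta z-\theta+1)\big).$$

Iterating from $z_1=\theta/2\in(0,1)$ yields

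$$f(z_1)=(\theta/2)^{j-1}\sum_{w\in W}f(z_j(w)).$$

Since $f$ is bounded, $|W|\gtrsim(2/\theta)^j$.

Next consider the numbers $2z_l(w)$, $2-2z_l(w)$ and $z_j(w)-z_j(w')$, for $l\le j$ and distinct $w,w'\in W$. They are algebraic integers in $\mathbb Z[\theta]$. The first two are nonzero by the definition of $W$. The third is $(\theta-1)F(\theta)$, where $F$ is a nonzero polynomial with coefficients in $\{-1,0,1\}$. It is also nonzero, because the lowest nonzero coefficient of any multiple of the minimal polynomial $t^L-2$ in $\mathbb Z[t]$ is even.

All conjugates of $\theta$ have modulus $\theta$. By (13), all conjugates of these three numbers are $O(\theta^j)$. Their norms are nonzero integers, so their absolute values are

$$\gtrsim\theta^{-j(L-1)}=(\theta/2)^j.$$

Hence $W$ is $(\rho,\rho)$-spread with $\rho\asymp(\theta/2)^j$.

By (8) and Lemma 2(a), a controller with at most $|W|^d/2$ memory states has $J^\infty\gtrsim2^{-j}$. Since $|W|^d\gtrsim2^{jd(1-1/L)}$, the first assertion follows. The second follows by letting $L\to\infty$ and using Theorem 1. □

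## 6 Conclusions

For minimax control with at least three states, the memory exponent obtained by truncation can always be lowered from $h$ to $\kappa$. With two observations, $\kappa$ is the exact worst-case exponent whenever $n\ge4$ and $\beta^{n-2}<1/3$, and also when $n\ge3$ and $\beta^{n-2}=2/p$ with $p\ge3$ odd. In the MDPs constructed for these cases, the large-risk limit doubles the exponent. Over all discount factors and observation spaces, the best bound on the minimax exponent in terms of the number of states alone is $n-2$.

We have not determined the exact worst-case exponent at the remaining discount factors, or for more than two observations. For $m=2^r$, under the hypotheses of Corollary 1, the gap is the difference between $n-2$ and $n-2r$ in (2).

## References

[AFS08] S. Akiyama, C. Frougny, and J. Sakarovitch. Powers of rationals modulo 1 and rational base number systems. *Israel Journal of Mathematics*, 168:53–91, 2008.

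[BH14] U. Boker and T. A. Henzinger. Exact and approximate determinization of discounted-sum automata. *Logical Methods in Computer Science*, 10(1), 2014.

[BJ97] J. S. Baras and M. R. James. Robust and risk-sensitive output feedback control for finite state machines and hidden Markov models. *Journal of Mathematical Systems, Estimation, and Control*, 7(3), 1997.

[BS09] I. Benjamini and B. Solomyak. Spacings and pair correlations for finite Bernoulli convolutions. *Nonlinearity*, 22:381–393, 2009.

[CM99] S. P. Coraluppi and S. I. Marcus. Risk-sensitive and minimax control of discrete-time, finite-state Markov decision processes. *Automatica*, 35(2):301–309, 1999.

[DFVM23] A. Dave, I. Faros, N. Venkatesh, and A. A. Malikopoulos. Worst-case control and learning using partial observations over an infinite time-horizon. arXiv:2303.16321, 2023.

[DK03] K. Dajani and C. Kraaikamp. Random β-expansions. *Ergodic Theory and Dynamical Systems*, 23:461–479, 2003.

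[Gar62] A. M. Garsia. Arithmetic properties of Bernoulli convolutions. *Transactions of the American Mathematical Society*, 102:409–432, 1962.

[KES26] E. Kutay, A. Eryilmaz, and N. Shroff. Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414, 2026.

[KLW16] V. Kamble, P. Loiseau, and J. Walrand. An approximate dynamic programming approach to repeated games with vector losses. arXiv:1603.04981, 2016.

[KY22] A. D. Kara and S. Yüksel. Near optimality of finite memory feedback policies in partially observed Markov decision processes. *Journal of Machine Learning Research*, 23:1–46, 2022.

[MC17] S. E. Marzen and J. P. Crutchfield. Nearly maximally predictive features and their dimensions. arXiv:1702.08565, 2017.

[PY00] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Proc. IEEE Symposium on Foundations of Computer Science*, pages 86–92, 2000.

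[Sol95] B. Solomyak. On the random series $\sum\pm\lambda^n$ (an Erdős problem). *Annals of Mathematics*, 142:611–625, 1995.

[Win35] A. Wintner. On convergent Poisson convolutions. *American Journal of Mathematics*, 57:827–838, 1935.
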